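\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\large \bf Which Sequences Normalize a Law of the Iterated Logarithm?\\[2pt]
A Converse to Feller's Strong Law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Let $\B\ne\{0\}$ be a real separable Banach space and let $\{b_n\}$ be any nondecreasing sequence of positive numbers tending to infinity. We prove that
\[
\limsup_{n\to\infty}\frac{\|S_n\|}{b_n}=1\quad\mbox{almost surely}
\]
for the partial sums $S_n$ of some independent, identically distributed, symmetric $\B$-valued random variables $X_n$ if and only if two conditions hold. First, Brownian motion on $[0,n]$ is almost surely $O(b_n)$, which is decided by an explicit series. Second, there is no $p\in[1,2)$ such that $\B$ has Rademacher type $p$ and $b_n/n^{1/p}$ is almost increasing. Thus, from the Brownian scale upward, the only obstruction to a two-sided law of the iterated logarithm is Feller's zero--infinity law, in the form given to it by Li, Liang, and Rosalsky. For each $\B$ and $\{b_n\}$ we also find all limit sets in the compact law of the iterated logarithm for symmetric summands with $X_n/b_n\to0$ almost surely. Depending on $\{b_n\}$, these are $\{0\}$ alone, the compact ellipsoids, or all compact symmetric star-like sets. Finally, we solve the existence problem for uncentered sums whose summands need not be symmetric.

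\section{Introduction and the main results}

Our starting point is Feller's strong law of large numbers. Throughout, $\{X,X_n;\,n\ge1\}$ denotes a sequence of independent and identically distributed (i.i.d.) random variables and $S_n=X_1+\cdots+X_n$. A {\it norming sequence} is a nondecreasing sequence $\{b_n\}$ of positive numbers tending to infinity.

\vskip 0.3cm

\noindent {\bf Theorem A} (Feller (1946)). {\it Let $X$ be real-valued and let $\{b_n\}$ be a norming sequence. Assume either that

{\bf (i)} $\E X=0$, $b_n/n\downarrow$, and $b_n/n^{1/p}\uparrow$ for some $p\in[1,2)$, or that

{\bf (ii)} $\E|X|=\infty$ and $b_n/n\uparrow$.

\noindent Then $\limsup_n|S_n|/b_n$ is almost surely (a.s.) $0$ if $\sum_n\PP(|X|>b_n)<\infty$, and a.s. $\infty$ otherwise.}

\vskip 0.3cm

\noindent (Feller's form of (i) contains a further, inessential, moment hypothesis.)

Now let $X$ take values in a real separable Banach space $\B\ne\{0\}$, and put
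\[
\gamma_n=n\E\left(XI\{\|X\|\le b_n\}\right).
\]
Let $R,R_1,R_2,\dots$ be independent symmetric signs. The space $\B$ has {\it (Rademacher) type} $p\in[1,2]$ if, for some constant $C$, the inequality $\E\|\sum R_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ holds for all finite sequences in $\B$. By Kahane's inequality, using the $p$-th moment on the left gives the same notion. Li, Liang, and Rosalsky (2017) showed that a strong law passes from a norming $a_n$ to a norming $b_n$ when $b_n/a_n\uparrow$. Together with a theorem of de Acosta (1981), this gives the following extension of Theorem A.

\vskip 0.3cm

\noindent {\bf Theorem B} (Li, Liang, and Rosalsky (2017), Theorem 1.1 and Remark 1.4). {\it Suppose that $\B$ has type $p\in[1,2)$ and that $b_n/n^{1/p}\uparrow$. Then, for every $X$, $\limsup_n\|S_n-\gamma_n\|/b_n$ is a.s. $0$ if $\sum_n\PP(\|X\|>b_n)<\infty$, and a.s. $\infty$ otherwise.}

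\vskip 0.3cm

Call a norming sequence {\it exact for} $\B$ if some $\B$-valued $X$ satisfies
\begin{equation}\label{exact}
0<\limsup_{n\to\infty}\frac{\|S_n-\gamma_n\|}{b_n}<\infty\quad\mbox{a.s.}
\end{equation}
The law of the iterated logarithm (LIL) says that $\sqrt{n\log\log n}$ is exact. Theorem B says that certain sequences are not, as its authors point out in their Remark 1.2. Which sequences are exact?

Most work on \eqref{exact} starts from $X$. Rogozin (1968), Heyde (1969), and Kesten (1972) related the existence of a suitable norming for a given real $X$ to the domain of partial attraction of the normal law. Klass (1976) and Pruitt (1981) built normings from the distribution, and Kuelbs and Zinn (1983) took these questions to Banach spaces. Einmahl and Li (2005, 2008) gave criteria that apply when both $X$ and a sufficiently regular $\{b_n\}$ are given, and obtained laws with normings such as $\sqrt{n(\log n)^r}$. On the other side, Martikainen and Petrov (1980) relaxed Feller's conditions for the strong law on the line. Failure of a strong law does not by itself prove exactness, since the upper limit may be infinite. To our knowledge the exact sequences have not been determined even for $\B=\R$.

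We determine them for every $\B$, with no regularity assumption on the norming sequence. A positive sequence $\{u_n\}$ is {\it almost increasing} if $\sup_{m\le n}u_m/u_n<\infty$, and {\it almost decreasing} if $\{1/u_n\}$ is almost increasing. Up to bounded factors, the hypothesis of Theorem B is
\begin{equation}\tag{F}
\mbox{for some $p\in[1,2)$, $\B$ has type $p$ and $b_n/n^{1/p}$ is almost increasing.}
\end{equation}
Put $N_k=\#\{n:b_n\le2^k\}$ for $k\ge1$, and
\[
K(c)=\sum_{k=1}^\infty\exp\left(-\frac{c\,4^k}{N_k}\right),\qquad c>0,
\]
where terms with $N_k=0$ are zero. By Lemma \ref{brown} below, $K(c)<\infty$ for some $c$ exactly when Brownian motion on $[0,n]$ is a.s. $O(b_n)$.

\begin{theorem}\label{main}
For every real separable Banach space $\B\ne\{0\}$ and every norming sequence $\{b_n\}$, the following are equivalent.

{\bf (i)} $\{b_n\}$ is exact for $\B$.

{\bf (ii)} There is a symmetric $\B$-valued $X$ such that
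\[
\frac{X_n}{b_n}\to0\quad\mbox{and}\quad\limsup_{n\to\infty}\frac{\|S_n\|}{b_n}=1\quad\mbox{a.s.}
\]

{\bf (iii)} $K(c)<\infty$ for some $c>0$, and {\rm (F)} fails.
\end{theorem}

The second theorem describes which compact laws a given norming can produce. Call $A\subset\B$ a {\it limit set for} $\{b_n\}$ if there is a symmetric $X$ such that, a.s., $X_n/b_n\to0$ and $\{S_n/b_n\}$ is relatively compact with set of cluster points $A$. A nonempty set $A$ is {\it star-like} if $tx\in A$ whenever $x\in A$ and $0\le t\le1$. A {\it compact ellipsoid} is the image of the closed unit ball of $\ell^2$ under a compact linear operator.

\begin{theorem}\label{sets}
Let $\B\ne\{0\}$ be a real separable Banach space and $\{b_n\}$ a norming sequence.

{\bf (i)} If $K(c)=\infty$ for all $c>0$, or if $b_n/n^{1/p}$ is almost increasing for some $p\in[1,2)$, then $\{0\}$ is the only limit set for $\{b_n\}$.

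{\bf (ii)} If $K(c)$ is finite for some but not all $c>0$, then the limit sets for $\{b_n\}$ are exactly the compact ellipsoids.

{\bf (iii)} In all other cases, the limit sets for $\{b_n\}$ are exactly the compact symmetric star-like sets. Moreover, for each closed bounded symmetric star-like set $A$ there is then a symmetric $X$ such that, a.s., $X_n/b_n\to0$, ${\rm dist}(S_n/b_n,A)\to0$, and $A$ is the cluster set of $\{S_n/b_n\}$.
\end{theorem}

Feller's own theorem concerns uncentered sums. For these the answer is as follows.

\begin{theorem}\label{uncentered}
Let $\B\ne\{0\}$ be a real separable Banach space and $\{b_n\}$ a norming sequence. There is a $\B$-valued $X$ with $\limsup_n\|S_n\|/b_n=1$ a.s. if and only if $K(c)<\infty$ for some $c>0$ and neither of the following holds.

{\bf (a)} Condition {\rm (F)} holds, and $b_n/n$ is almost decreasing and tends to $0$.

{\bf (b)} $b_n/n$ is almost increasing and tends to $\infty$.
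\end{theorem}

\begin{remark}
On the line, (a) and (b) are the conditions on $\{b_n\}$ in Theorem A, up to bounded factors and apart from the case $b_n\asymp n$. For (a), replace $b_n$ by $\sup_mb_m\min\{(n/m)^{1/p},n/m\}$. For (b), replace it by $n\max_{m\le n}b_m/m$. So, among the sequences with some $K(c)<\infty$, Feller's two cases already contain, up to bounded factors, all those for which $\limsup_n|S_n|/b_n$ is always $0$ or $\infty$.
\end{remark}

\begin{remark}
If $b_n/\sqrt n$ is almost increasing, then $N_k/4^k$ is almost decreasing from its first nonzero term on. In that case $K(c)<\infty$ for some $c$ if and only if $N_k/4^k=O(1/\log k)$, that is,
\[
\liminf_{n\to\infty}\frac{b_n}{\sqrt{n\log\log n}}>0.
\]
Likewise $K(c)<\infty$ for all $c$ if and only if this ratio tends to infinity. For irregular sequences the series is needed, because the LIL along sparse subsequences has smaller normings; see Weber (1990).
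\end{remark}

\begin{remark}
Here are some instances of Theorem \ref{main}.
\begin{itemize}
\item If $h$ is nondecreasing and slowly varying, then $\sqrt{nh(n)}$ is exact for $\B$ if and only if $\liminf_n h(n)/\log\log n>0$.
\item For $1\le p<2$, a norming sequence $b_n\sim n^{1/p}(\log n)^a$ is exact for $L^p[0,1]$ if and only if $a<0$.
\item For $1<p<2$, $\B$ has type $p$ if and only if $\limsup_n\|S_n\|/n^{1/p}\in\{0,\infty\}$ a.s. for every symmetric $X$. Unlike de Acosta's characterization, this one does not mention moments.
\item Exact sequences can grow arbitrarily fast. Every norming sequence with $b_n\ge n$ that is constant on each interval $(j!,(j+1)!]$ is exact for every $\B$.
\end{itemize}
\end{remark}

\begin{remark}
For symmetric $X$, monotonicity of $\{b_n\}$ is no restriction. If $0<b_n\to\infty$ and $b_n^*=\min_{m\ge n}b_m$, then $\|S_n\|/b_n$ and $\|S_n\|/b_n^*$ have the same upper limit a.s. Indeed, suppose that the second exceeds $c$. Stop at the first $\tau\ge m$ with $\|S_\tau\|>cb_\tau^*$, and take the first $n\ge\tau$ with $b_n=b_\tau^*$. By symmetry $\|S_n\|\ge\|S_\tau\|$ with probability at least $1/2$. Now let $m\to\infty$ and use the zero--one law.
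\end{remark}

\begin{remark}
For $b_n=\sqrt{2n\log\log n}$, the limit set was identified as an ellipsoid by Kuelbs (1976). Einmahl (1995) in $\R^d$, and Einmahl and Kuelbs (2001) in Banach spaces, discovered that general symmetric star-like sets occur as cluster sets for suitable normings. In Theorem \ref{sets} the norming is prescribed and arbitrary. The requirement $X_n/b_n\to0$ in the definition of a limit set is automatic when $b_n/n^\delta$ is almost increasing for some $\delta>0$; see the first paragraph of the proof of Lemma \ref{feller}.
\end{remark}

Theorem \ref{main} is proved in Section 2, and the other two theorems in Sections 3 and 4. The proof has two main steps. When (F) fails, there are walks whose steps are negligible compared with $b_n$ but which cross the boundary $b_n$ with probability at least $1/2$ (Lemma \ref{humps}). Such walks can be rescaled and added so that the upper limit lies between $1$ and $3$ (Lemma \ref{glide}). We do not treat the corresponding one-sided problem.

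\section{Proof of Theorem \ref{main}}

Fix a norming sequence $\{b_n\}$. For a random variable $Y$, let $S_n(Y)$ denote the partial sums of independent copies of $Y$, and put
\[
L(Y)=\limsup_{n\to\infty}\frac{\|S_n(Y)\|}{b_n},\qquad M(Y)=\sup_{n\ge1}\frac{\|S_n(Y)\|}{b_n}.
\]
By the zero--one law, $L(Y)$ is a.s. a constant in $[0,\infty]$. It is unchanged if $\|S_n(Y)\|$ is replaced by $\max_{i\le n}\|S_i(Y)\|$. Let $W$ be a standard Brownian motion and $W^*(t)=\max_{s\le t}|W(s)|$. Define the constant
\[
\kappa=\limsup_{n\to\infty}W^*(n)/b_n\in[0,\infty],
\]
and write $v_k=N_k/4^k$.

We use six lemmas. The first is a rough form of Kolmogorov's test. The second follows Strassen's (1964) use of the Skorokhod embedding.

\begin{lemma}\label{brown}
We have $\kappa<\infty$ if and only if $K(c)<\infty$ for some $c>0$, and $\kappa=0$ if and only if $K(c)<\infty$ for all $c>0$. If $\kappa<\infty$, then $v_k\to0$ and $b_n/\sqrt n\to\infty$.
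\end{lemma}

\begin{proof}
Let $\kappa'=\limsup_kW^*(N_k)/2^k$. Since $b_{N_k}\le2^k$, and $n\le N_k$ when $2^{k-1}<b_n\le2^k$, we have $\kappa'\le\kappa\le2\kappa'$. If $K(c)<\infty$, the bound $\PP(W^*(t)>x)\le2e^{-x^2/(2t)}$ and the Borel--Cantelli lemma give $\kappa'\le\sqrt{2c}$.

Conversely, let $\kappa'<a<\infty$. Put $N_0=0$, $d_k=(N_k-N_{k-1})/4^k$, and $q_k=\exp(-4a^2/d_k)\in[0,1)$. The independent events $\{|W(N_k)-W(N_{k-1})|>2a2^k\}$ occur only finitely often a.s. Since $\PP(|W(1)|>x)$ is at least a constant times $e^{-x^2}$, it follows that $\sum q_k<\infty$. Also
\[
v_k=\sum_{j\le k}4^{j-k}d_j\le2\max_{j\le k}2^{j-k}d_j.
\]
Hence
\[
K(8a^2)\le\sum_k\sum_{j\le k}q_j^{2^{k-j}}\le\sum_j\frac{q_j}{1-q_j}<\infty.
\]
This proves both equivalences. Finally, $K(c)<\infty$ forces $v_k\to0$, and $n/b_n^2\le4v_k$ when $2^{k-1}<b_n\le2^k$.
\end{proof}

\begin{lemma}\label{real}
Let $\xi$ be real-valued, with $\sigma^2=\E\xi^2\in(0,\infty]$.

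{\bf (i)} If $\xi$ is symmetric, then $L(\xi)\ge s\kappa/3$ for all $0<s<\sigma$.

{\bf (ii)} If $\E\xi=0$ and $\sigma,\kappa<\infty$, then $L(\xi)\le\sigma\kappa$, with equality when $\xi$ is symmetric.

\noindent In particular, if $\kappa=0$, then $L(Y)=0$ for every finitely valued $\B$-valued $Y$ with mean zero.
\end{lemma}

\begin{proof}
By scaling, $\limsup_nW^*(s^2n)/b_n=s\kappa$ for $s>0$. In both cases we may write $S_n(\xi)=W(T_n)$, where $T_n$ has nonnegative i.i.d. increments with mean $\sigma^2$. Thus $T_n/n\to\sigma^2$, which gives the upper bound in (ii).

For symmetric $\xi$ we use the following embedding. Take i.i.d. copies $\rho_n$ of $|\xi|$, independent of $W$, and let $T_n$ be the first time $t\ge T_{n-1}$ with $|W(t)-W(T_{n-1})|=\rho_n$. For $s<\sigma$ and all large $n$,
\[
W^*(s^2n)\le W^*(T_n)\le\max_{i\le n}|S_i(\xi)|+\max_{i\le n}\rho_i.
\]
The last term is at most $2\max_{i\le n}|S_i(\xi)|$, which gives (i). If $\sigma,\kappa<\infty$, it is $o(\sqrt n)=o(b_n)$, which gives equality in (ii). The final assertion follows by taking coordinates.
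\end{proof}

\begin{lemma}\label{feller}
Assume {\rm (F)}. If $\limsup_n\|S_n-c_n\|/b_n<\infty$ a.s. for some constants $c_n\in\B$, then $\sum_n\PP(\|X\|>b_n)<\infty$ and $(S_n-\gamma_n)/b_n\to0$ a.s.
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$. Then $L(X-X')<\infty$, so by the Borel--Cantelli lemma $\sum\PP(\|X-X'\|>\lambda b_n)<\infty$ for some $\lambda$. Since $\PP(\|X'\|\le b_n)\to1$, also $\sum\PP(\|X\|>(\lambda+1)b_n)<\infty$. Given $\epsilon>0$, there is an integer $r$ with $\epsilon b_{rn}\ge(\lambda+1)b_n$ for all $n$. By monotonicity, $\sum\PP(\|X\|>\epsilon b_n)<\infty$.

With $p$ as in (F), put $b_n'=n^{1/p}\max_{m\le n}b_m/m^{1/p}$. Then $b_n\le b_n'=O(b_n)$, and Theorem B applies to $\{b_n'\}$. The centerings for the two sequences differ in norm by at most $nb_n'\PP(\|X\|>b_n)$. This is $o(b_n)$, because these probabilities are nonincreasing and summable.
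\end{proof}

The next lemma is the stopping argument of Hoffmann-J{\o}rgensen (1974), applied to a moving boundary.

\begin{lemma}\label{stop}
Let $Y$ be any $\B$-valued random variable.

{\bf (i)} $\PP(M(Y)>3)\le\PP(M(Y)>1)^2+\sum_n\PP(\|Y\|>b_n)$.

{\bf (ii)} If $\|Y\|\le b_n$ a.s. for a given $n$, and $\PP(M(Y)>1)\le1/2$, then $\E\|S_n(Y)\|\le4b_n$.
\end{lemma}

\begin{proof}
(i) Let $\tau$ be the first $n$ with $\|S_n(Y)\|>b_n$. Suppose that the $i$-th step has norm at most $b_i$ for every $i$, and that $\|S_n(Y)\|>3b_n$. Then $\|S_\tau(Y)\|\le2b_\tau$, so $n>\tau$ and
\[
\|S_n(Y)-S_\tau(Y)\|>b_n\ge b_{n-\tau}.
\]
The strong Markov property gives the claim.

(ii) Restart the walk each time it has moved more than $b_n$ from its last starting point. Each such move has length at most $2b_n$. It is completed within $n$ steps with probability at most $1/2$, independently of the past. If $\|S_n(Y)\|>2rb_n$, at least $r$ moves have been completed by time $n$. So $\PP(\|S_n(Y)\|>2rb_n)\le2^{-r}$ for $r=0,1,\dots$, and we sum over $r$.
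\end{proof}

For $0<\epsilon<1/2$, call a finitely valued random variable $Y$ an {\it $\epsilon$-hump} if
\begin{equation}\label{small}
\sum_{n=1}^\infty\PP(\|Y\|>\epsilon b_n)\le\epsilon
\end{equation}
and $\PP(M(Y)>1)\ge1/2$.

The geometry of $\B$ enters through the next lemma. We need the following form of the theorem of Maurey and Pisier (1976). If $q=\sup\{p:\B\mbox{ has type }p\}$ is less than $2$, then for each $m$ there are $y_1,\dots,y_m\in\B$ such that
\begin{equation}\label{MP}
\frac12\Big(\sum|t_i|^q\Big)^{1/q}\le\Big\|\sum t_iy_i\Big\|\le\Big(\sum|t_i|^q\Big)^{1/q}\quad\mbox{for all real }t_1,\dots,t_m.
\end{equation}
Step 1 below is the usual way to extract a type inequality from a limit theorem; compare de Acosta (1981).

\begin{lemma}\label{humps}
If {\rm (F)} fails, then there is a symmetric $\B$-valued $\epsilon$-hump for every $\epsilon\in(0,1/2)$.
\end{lemma}

\begin{proof}
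Suppose that (F) fails and that, for some $\epsilon$, every finitely valued symmetric $Y$ satisfying \eqref{small} has $\PP(M(Y)>1)<1/2$. Let $D=\lceil8/\epsilon\rceil$, and let $q\in[1,2]$ be the supremum of the types of $\B$.

\medskip
{\it Step 1.} We show that, for positive integers $k_1,\dots,k_m$,
\begin{equation}\label{modular}
\E\Big\|\sum_{i=1}^mR_ix_i\Big\|\le D\,b_{D(k_1+\cdots+k_m)}\quad\mbox{whenever }\|x_i\|\le b_{k_i}\mbox{ for all }i.
\end{equation}
Put $n=D\sum k_i$ and $x_0=0$. Let $J$ be independent of $R$, equal to each of $1,\dots,m$ with probability $1/n$, and equal to $0$ otherwise. Set $Y=\epsilon Rx_J$. The series in \eqref{small} is at most $\sum k_i/n\le\epsilon$, and $\|Y\|\le b_n$. Hence $\E\|S_n(Y)\|\le4b_n$ by Lemma \ref{stop}(ii).

Let $\delta_i$ be the indicator that $i$ occurs among the first $n$ copies of $J$. Then $\E\delta_i=1-(1-1/n)^n\ge1/2$, and this value does not depend on $i$. Apply Jensen's inequality first to all signs except that of the first occurrence of each $i$, and then to the $\delta_i$. This gives
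\[
\E\|S_n(Y)\|\ge\epsilon\,\E\Big\|\sum\delta_iR_ix_i\Big\|\ge\frac\epsilon2\,\E\Big\|\sum R_ix_i\Big\|,
\]
where the $R_i$ are independent of the $\delta_i$. So \eqref{modular} holds.

\medskip
{\it Step 2.} We show that $u_n=b_n/n^{1/q}$ is almost increasing. For each $m$ there are $y_1,\dots,y_m$ in the unit ball with $\E\|\sum R_iy_i\|\ge m^{1/q}/2$. For $q<2$ this follows from \eqref{MP}. For $q=2$, take all $y_i$ equal to one unit vector and use Khintchine's inequality. Applying \eqref{modular} to $x_i=b_ky_i$ gives
\[
m^{1/q}b_k\le2Db_{Dmk}.
\]
For $n\ge Dk$ take $m=\lfloor n/(Dk)\rfloor$, and for $k\le n<Dk$ use $b_k\le b_n$. With $C=4D^2$ we obtain
\begin{equation}\label{ai}
u_k\le Cu_n,\qquad k\le n.
\end{equation}
Every space has type $1$ and (F) fails, so $q>1$.

\medskip
{\it Step 3.} We show that for each integer $r\ge2$ there are infinitely many $n$ with
\begin{equation}\label{flat}
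C^{-1}j^{1/q}b_n\le b_{jn}\le2Cj^{1/q}b_n,\qquad1\le j\le r.
\end{equation}
By \eqref{ai}, this holds whenever $u_{rn}<2u_n$. Suppose instead that $u_{rn}\ge2u_n$ for all $n\ge n_0$. Iterating and using \eqref{ai}, we get
\[
u_n\ge(2C)^{-1}(n/k)^\delta u_k\quad\mbox{for }n_0\le k\le n,\qquad\delta=\frac{\log2}{\log r}.
\]
Then $b_n/n^{1/p}$ is almost increasing for some $p\in[1,q)$. As $\B$ has type $p$, this contradicts the failure of (F).

\medskip
{\it Step 4: the case $q<2$.} Let $x_1,\dots,x_m$ be nonzero vectors, scaled so that $\min\|x_i\|\ge1$. Put $l_i=\lceil\|x_i\|^q\rceil\le2\|x_i\|^q$ and $r=D\sum l_i$, and choose $n$ satisfying \eqref{flat}. The vector $b_nx_i/C$ has norm at most $b_{l_in}$. By \eqref{modular} and \eqref{flat},
\[
\E\Big\|\sum R_ix_i\Big\|\le CD\,\frac{b_{rn}}{b_n}\le2C^2D(2D)^{1/q}\Big(\sum\|x_i\|^q\Big)^{1/q}.
\]
So $\B$ has type $q$. By \eqref{ai}, (F) holds with $p=q$, a contradiction.

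\medskip
{\it Step 5: the case $q=2$.} Let $\{V_j\}$ be a random walk whose steps are differences of two independent Poisson variables with mean $\epsilon/2$. Since $\sup_j|V_j|/\sqrt j=\infty$ a.s., we can fix $r\ge2$ with
\[
\PP\Big(\max_{j\le r}|V_j|/\sqrt j>2C/\epsilon\Big)>1/2.
\]
Let $n$ satisfy \eqref{flat} and let $e$ be a unit vector. Put $Y=\epsilon b_n\zeta e$, where $\zeta=\pm1$ with probability $\epsilon/(2n)$ each and $\zeta=0$ otherwise. Then $Y$ satisfies \eqref{small}. As $n\to\infty$, the vector $(S_{jn}(\zeta))_{j\le r}$ converges in law to $(V_j)_{j\le r}$. By \eqref{flat}, the inequality $|S_{jn}(\zeta)|>2C\sqrt j/\epsilon$ implies $\|S_{jn}(Y)\|>b_{jn}$. So $\PP(M(Y)>1)>1/2$ for all large such $n$, again a contradiction.
\end{proof}

We now add up humps that act on widely separated time scales, a form of the classical gliding hump method. The $k$-th hump is scaled to reach the boundary with probability about $1/k$. By Lemma \ref{stop} it then reaches three times the boundary with probability $O(1/k^2)$.

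\begin{lemma}\label{glide}
Suppose that for each $\epsilon\in(0,1/2)$ there is an $\epsilon$-hump $Y$ with $L(Y)=0$. Then there are integers $0=n_0<n_1<\cdots$ and independent random variables $Y_{k,n}$, $k,n\ge1$, whose laws depend only on $k$, with the following properties. Write
\[
U_{k,n}=\frac1{b_n}\sum_{i=1}^nY_{k,i},\qquad M_k=\sup_n\|U_{k,n}\|,
\]
and define $k(n)$ by $n_{k(n)-1}<n\le n_{k(n)}$. Then
\begin{equation}\label{calibrated}
\PP(M_k\ge1)\ge\frac1{k+2},\qquad\sum_k\PP(M_k>3)<\infty,
\end{equation}
and, a.s.,
\begin{equation}\label{separate}
\lim_{n\to\infty}\sum_k\frac{\|Y_{k,n}\|}{b_n}=0,\qquad
\lim_{n\to\infty}\sum_{k\ne k(n)}\|U_{k,n}\|=0,\qquad
\lim_{k\to\infty}\sup_{n:\,k(n)\ne k}\|U_{k,n}\|=0.
\end{equation}
The series $X_n=\sum_kY_{k,n}$ converge absolutely a.s. They define an i.i.d. sequence with $X_n/b_n\to0$ a.s. and $1\le L(X_1)\le3$. If the humps are symmetric, so are $Y_{k,n}$ and $X_n$.
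\end{lemma}

\begin{proof}
Given $n_{k-1}$, put $\epsilon_k=2^{-k-1}/(1+n_{k-1})$ and take an $\epsilon_k$-hump $Y$ with $L(Y)=0$. Since $M(Y)<\infty$ a.s. and $\PP(M(Y)>1)\ge1/2$, the number
\[
t=\inf\{s:\PP(M(Y)>s)\le1/(k+2)\}
\]
lies in $[1,\infty)$. Let the $Y_{k,n}$ be copies of $Y/t$. They still satisfy \eqref{small} with $\epsilon=\epsilon_k$, and
\[
\PP(M_k>1)\le\frac1{k+2}\le\PP(M_k\ge1).
\]
Lemma \ref{stop}(i) gives $\PP(M_k>3)\le(k+2)^{-2}+\epsilon_k$, which proves \eqref{calibrated}. Since $L(Y)=0$, we can choose $n_k>n_{k-1}$ with
\[
\PP\Big(\sup_{n>n_k}\|U_{k,n}\|>2^{-k}\Big)\le2^{-k}.
\]

By the Borel--Cantelli lemma, a.s. for all large $k$ we have $\|Y_{k,n}\|\le\epsilon_kb_n$ for every $n$, and $\|U_{k,n}\|\le2^{-k}$ for $n>n_k$. The first bound also gives $\|U_{k,n}\|\le n\epsilon_k\le2^{-k}$ for $n\le n_{k-1}$. This proves the absolute convergence and the third limit in \eqref{separate}. For fixed $k$, both $Y_{k,n}/b_n$ and $U_{k,n}$ tend to $0$ a.s. The first two limits therefore follow by dominated convergence.

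By \eqref{separate}, $X_n/b_n\to0$ and $S_n/b_n=U_{k(n),n}+o(1)$, and so $L(X_1)=\limsup_kM_k$. The $M_k$ are independent, so \eqref{calibrated} places this upper limit in $[1,3]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $X$ is symmetric then $\gamma_n=0$, so (ii) implies (i).

Suppose that $X$ satisfies \eqref{exact}. By Lemma \ref{feller}, (F) fails. Also $X$ is not a.s. constant, since otherwise $S_n=\gamma_n$ for large $n$. Hence, with $X'$ an independent copy of $X$, there is $f\in\B^*$ for which the symmetric variable $\xi=f(X-X')$ is not a.s. zero. As $L(\xi)<\infty$, Lemma \ref{real}(i) gives $\kappa<\infty$. By Lemma \ref{brown}, (iii) holds.

Finally assume (iii), so that $\kappa<\infty$. If $\kappa>0$, take $X=Re/\kappa$ with $\|e\|=1$ and apply Lemma \ref{real}(ii). If $\kappa=0$, Lemma \ref{humps} supplies symmetric $\epsilon$-humps, and they have $L(Y)=0$ by Lemma \ref{real}. Dividing the variable of Lemma \ref{glide} by its upper limit $L(X_1)\in[1,3]$ gives (ii).
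\end{proof}

\section{Proof of Theorem \ref{sets}}

For each $y\in\B$, $\liminf_n\|S_n/b_n-y\|$ is a.s. constant, and it is a Lipschitz function of $y$ when finite. By separability, the cluster set of $\{S_n/b_n\}$ is a.s. equal to a nonrandom closed set. This set is symmetric when $X$ is. Two more lemmas are needed.

\begin{lemma}\label{star}
Every limit set for $\{b_n\}$ is compact, symmetric, and star-like.
\end{lemma}

\begin{proof}
Let $A$ be the limit set produced by $X$. Only the last property needs proof. We first show that, for $f\in\B^*$,
\begin{equation}\label{quadratic}
Q_n(f):=\sum_{i\le n}f(X_i)^2=o(b_n^2)\quad\mbox{a.s.}
\end{equation}
Take $\{R_i\}$ independent of $\{X_i\}$ and let $\lambda=L(f(X))<\infty$. For almost every realization of $\{X_i\}$ we have $\max_{i\le n}|f(X_i)|=o(b_n)$ and, by symmetry, $\limsup_n|\sum_{i\le n}R_if(X_i)|/b_n=\lambda$ a.s. Fix such a realization, and suppose that $Q_n(f)\ge\eta b_n^2$ along a subsequence, with $\eta>0$. By Lindeberg's theorem, $\PP(|\sum_{i\le n}R_if(X_i)|>(\lambda+1)b_n)$ has a positive lower limit along that subsequence. This is a contradiction, so \eqref{quadratic} holds.

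Now let $x\in A$ and $0\le t\le1$. Let $\theta_i$ be i.i.d. signs with mean $t$, independent of $\{X_i\}$, and put $S_n'=\sum_{i\le n}\theta_iX_i$. The sequence $\{S_n'\}$ has the same law as $\{S_n\}$. Let $G\subset\B^*$ be countable and separate points. Fix a typical realization of $\{X_i\}$, and a subsequence along which $S_n/b_n\to x$. For $f\in G$, the variable $f(S_n'-tS_n)/b_n$ has mean zero and variance at most $Q_n(f)/b_n^2\to0$. So along a further subsequence, $f(S_n'/b_n)\to f(tx)$ a.s. for all $f\in G$. Since $\{S_n'/b_n\}$ is a.s. relatively compact with cluster set $A$, it follows that $tx\in A$.
\end{proof}

We shall use the following inequality of Einmahl and Li (2008; Theorem 4 of the arXiv version). Let $Z_1,\dots,Z_n$ be independent mean zero random variables in a separable Banach space, with finite third moments. Put $\Lambda=\sup_{\|f\|\le1}\sum_i\E f(Z_i)^2$. There is an absolute constant $C_0$ such that, for $t>0$,
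\begin{equation}\label{FN}
\PP\Big(\max_{m\le n}\Big\|\sum_{i\le m}Z_i\Big\|\ge2\E\Big\|\sum_{i\le n}Z_i\Big\|+t\Big)
\le\exp\Big(-\frac{t^2}{3\Lambda}\Big)+\frac{C_0}{t^3}\sum_{i\le n}\E\|Z_i\|^3.
\end{equation}

\begin{lemma}\label{white}
If $\kappa<\infty$, there are i.i.d. symmetric $\ell^2$-valued $Z,Z_1,Z_2,\dots$ such that $Z_n/b_n\to0$ a.s., $L(Z)<\infty$, and $\E\langle Z,h\rangle^2=\|h\|^2$ for all $h\in\ell^2$.
\end{lemma}

\begin{proof}
The sum $\sum_k\min\{4^k/a^2,a/2^k\}$ is bounded uniformly in $a>0$, and each of its terms tends to $0$ as $a\to\infty$. Since $v_k\to0$, we can choose increasing $a_j\ge2^j$ with
\[
\sum_kv_k\min\{4^k/a_j^2,\,a_j/2^k\}\le2^{-j},\qquad v_k\le1/j\ \mbox{ whenever }2^k\ge a_j.
\]
Let $\{e_j\}$ be the unit vector basis. Let $Z=\pm a_je_j$ with probability $1/(2a_j^2)$ each, $j\ge1$, and $Z=0$ otherwise. Then $Z$ has the stated covariance, and
\begin{equation}\label{third}
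\sum_kN_k\,\E\min\{1,\|Z\|^3/8^k\}\le1.
\end{equation}
By \eqref{third} and the Borel--Cantelli lemma, $\max_{i\le N_k}\|Z_i\|=o(2^k)$ a.s. Hence $Z_n/b_n\to0$.

Put $Z_i^{(k)}=Z_iI\{\|Z_i\|\le2^k\}$ for $i\le N_k$. For these variables $\Lambda\le N_k$, and
\[
\E\Big\|\sum_{i\le N_k}Z_i^{(k)}\Big\|^2=N_k\,\#\{j:a_j\le2^k\}\le4^k.
\]
Choose $c$ with $K(c)<\infty$ and apply \eqref{FN} with $t=\sqrt{3c}\,2^k$. By \eqref{third} the resulting bounds are summable in $k$. Thus a.s., for all large $k$, $\max_{n\le N_k}\|S_n(Z)\|\le(2+\sqrt{3c})2^k$. So $L(Z)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sets}]
If $X$ produces the limit set $A$, then relative compactness and symmetry give
\begin{equation}\label{support}
\max_{x\in A}f(x)=L(f(X)),\qquad f\in\B^*.
\end{equation}

(i) If $\kappa=\infty$, then $f(X)=0$ a.s. for each $f$, by Lemma \ref{real}(i). If $b_n/n^{1/p}$ is almost increasing for some $p\in[1,2)$, then $L(f(X))=0$ by Lemma \ref{feller} applied in $\R$. In both cases $A=\{0\}$ by \eqref{support}. This set is produced by $X=0$.

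\medskip
(ii) Here $0<\kappa<\infty$. By Lemma \ref{real} and \eqref{support}, each $f(X)$ is square integrable and
\begin{equation}\label{hilbert}
\max_{x\in A}f(x)=\kappa\left(\E f(X)^2\right)^{1/2}.
\end{equation}
Let $\pi:\B\to\R^d$ be continuous and linear. By \eqref{hilbert}, the convex hull of $\pi(A)$ is a possibly degenerate ellipsoid centered at $0$. The compact set $\pi(A)$ contains the extreme points of this ellipsoid, and it is star-like by Lemma \ref{star}. So it is the whole ellipsoid. Since $A$ is compact, it is weakly closed, and so each $y\notin A$ satisfies $\pi(y)\notin\pi(A)$ for some such $\pi$. Hence $A$ is convex.

Let $H$ be the separable Hilbert space $L^2$ of the law of $X$. For $g$ in the unit ball of $H$, the linear form $f\mapsto\kappa\E(f(X)g(X))$ is dominated by the support function \eqref{hilbert} of the compact convex set $A$. By the separation theorem, it is evaluation at a point $Tg\in A$. This defines a compact operator $T:H\to\B$. The image of the unit ball is closed and convex and has support function \eqref{hilbert}, so it equals $A$. Thus $A$ is a compact ellipsoid.

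Conversely, let $T:\ell^2\to\B$ be compact, and put $X=TZ/\kappa$ with $Z$ from Lemma \ref{white}. Then a.s. $X_n/b_n\to0$ and $\{S_n/b_n\}$ is relatively compact. As just shown, its cluster set is convex, with support function $f\mapsto\|T^*f\|$. It is therefore the image of the unit ball under $T$.

\medskip
(iii) Now $\kappa=0$, and (F) fails for the space $\R$. In view of Lemma \ref{star}, it suffices to prove the last assertion, because ${\rm dist}(S_n/b_n,A)\to0$ implies relative compactness when $A$ is compact. By Lemmas \ref{humps} and \ref{real}, Lemma \ref{glide} applies in $\R$ with symmetric humps. We use its notation.

Let $\{x_j\}$ be a sequence dense in $A$, and let $I_j$ be the set of odd multiples of $2^{j-1}$. The $I_j$ partition the positive integers, and $\sum_{k\in I_j}1/k=\infty$. By \eqref{calibrated} and independence,
\[
\lambda_j=\limsup_{k\to\infty,\ k\in I_j}M_k
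\]
is a.s. a constant in $[1,3]$, and $\sum_{k\in I_j}\PP(M_k>\lambda_j+1/j)<\infty$. Delete finitely many elements from each $I_j$ so that this sum is at most $2^{-j}$. Put $z_k=x_j/\lambda_j$ for the remaining $k\in I_j$, and $z_k=0$ for the deleted $k$. Define
\[
X_n=\sum_kY_{k,n}z_k.
\]
These variables are i.i.d. and symmetric. As $\{z_k\}$ is bounded, \eqref{separate} gives, a.s., $X_n/b_n\to0$ and
\begin{equation}\label{one}
S_n/b_n=U_{k(n),n}\,z_{k(n)}+o(1).
\end{equation}

The segment $[-x_j,x_j]$ lies in $A$. So for $k\in I_j$ and all $n$,
\[
{\rm dist}(U_{k,n}z_k,A)\le(M_k-\lambda_j)^+\sup_{x\in A}\|x\|.
\]
The right side tends to $0$ a.s. as $k\to\infty$ through $\bigcup_jI_j$. Indeed, it does so along each single $I_j$, and by the Borel--Cantelli lemma only finitely many pairs $(j,k)$ with $k\in I_j$ have $M_k>\lambda_j+1/j$. For deleted $k$ the distance is $0$. Hence ${\rm dist}(S_n/b_n,A)\to0$, and the cluster set is contained in $A$.

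By the definition of $\lambda_j$, the third limit in \eqref{separate}, and \eqref{one}, at least one of $x_j$ and $-x_j$ is a cluster point. The cluster set is symmetric and closed, so it contains $A$.
\end{proof}

\section{Proof of Theorem \ref{uncentered}}

Write $w_n=b_n/n$.

\medskip
\noindent{\it Necessity.} Let $L(X)=1$. If $X$ is a.s. constant, then $\liminf w_n>0$ and so $\kappa=0$. Otherwise $\kappa<\infty$, by symmetrization as in the proof of Theorem \ref{main}. In either case $K(c)<\infty$ for some $c$.

Suppose that (a) or (b) holds. Then (F) holds, with $p=1$ in case (b). By Lemma \ref{feller}, $L(X)=\limsup_n\|\gamma_n\|/b_n$ and $\sum_jjp_j<\infty$, where $p_j=\PP(b_{j-1}<\|X\|\le b_j)$ and $b_0=0$. In case (b), dominated convergence gives
\[
\frac{\|\gamma_n\|}{b_n}\le\sum_{j\le n}jp_j\frac{w_j}{w_n}\to0.
\]
In case (a) we have $\E\|X\|\le\sum_jjp_jw_j<\infty$ and
\[
\frac{\|\gamma_n-n\E X\|}{b_n}\le\sum_{j>n}jp_j\frac{w_j}{w_n}\to0,
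\]
so that $L(X)=\limsup_n\|\E X\|/w_n\in\{0,\infty\}$. Both conclusions contradict $L(X)=1$.

\medskip
\noindent{\it Sufficiency.} If (F) fails, Theorem \ref{main} applies. If $0<\liminf w_n<\infty$, a suitable constant $X$ will do. We may therefore assume that (F) holds, and hence that $\kappa=0$, and that $\liminf w_n$ is $0$ or $\infty$. Since (a) and (b) fail, two cases remain. In each we construct, for $0<\epsilon<1/2$, a real $\epsilon$-hump with $L(Y)=0$. Lemma \ref{glide}, followed by multiplication by a suitable vector of $\B$, then completes the proof.

\medskip
{\it Case 1: $w_n\to\infty$ and $\{w_n\}$ is not almost increasing.} Choose $m<n$ with $w_m\ge16\epsilon^{-2}w_n$. Let $Y=\epsilon b_m\zeta$, where $\zeta$ is a Bernoulli variable with mean $\epsilon/m$. Then \eqref{small} holds, and $L(Y)=0$ because $Y$ is bounded and $w_n\to\infty$. The binomial variable $S_n(\zeta)$ has mean $\epsilon n/m\ge\epsilon w_m/w_n\ge16$. By Chebyshev's inequality it is at least half its mean with probability at least $3/4$. On that event
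\[
S_n(Y)\ge\epsilon^2nw_m/2\ge8b_n.
\]

\medskip
{\it Case 2: $\liminf w_n=0$ and $\{w_n\}$ is not almost decreasing.} Put $\delta=\frac12\min\{\epsilon^2,\epsilon b_1\}$. There are $m<n$ with $w_m\le\delta\min\{1,w_n\}$. Indeed, if $\{w_n\}$ is bounded, take $w_n/w_m$ large enough. If it is unbounded, first choose $w_m\le\delta$ and then $w_n\ge1$. Let
\[
Y=2w_m\left(1-\frac n\epsilon\,\zeta\right),
\]
where $\zeta$ is a Bernoulli variable with mean $\epsilon/n$. Then $\E Y=0$, so $L(Y)=0$ by Lemma \ref{real}. We have $|Y|\le\epsilon b_1$ when $\zeta=0$, and $|Y|\le\epsilon b_n$ when $\zeta=1$. This gives \eqref{small}. With probability at least $1-m\epsilon/n\ge1/2$, the first $m$ copies of $\zeta$ all vanish, and then $S_m(Y)=2b_m$. \hfill$\Box$

\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157--161 (1981).

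\item Einmahl, U.: On the cluster set problem for the generalized law of the iterated logarithm in Euclidean space. Ann. Probab. {\bf 23}, 817--851 (1995).

\item Einmahl, U., Kuelbs, J.: Cluster sets for a generalized law of the iterated logarithm in Banach spaces. Ann. Probab. {\bf 29}, 1451--1475 (2001).

\item Einmahl, U., Li, D.: Some results on two-sided LIL behavior. Ann. Probab. {\bf 33}, 1601--1624 (2005).

\item Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. {\bf 360}, 6677--6693 (2008); arXiv:math/0608687.

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257--262 (1946).

\item Heyde, C. C.: A note concerning behaviour of iterated logarithm type. Proc. Amer. Math. Soc. {\bf 23}, 85--90 (1969).

\item Hoffmann-J{\o}rgensen, J.: Sums of independent Banach space valued random variables. Studia Math. {\bf 52}, 159--186 (1974).

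\item Kesten, H.: Sums of independent random variables---without moment conditions. Ann. Math. Statist. {\bf 43}, 701--732 (1972).

\item Klass, M. J.: Toward a universal law of the iterated logarithm, Part I. Z. Wahrsch. Verw. Gebiete {\bf 36}, 165--178 (1976).

\item Kuelbs, J.: A strong convergence theorem for Banach space valued random variables. Ann. Probab. {\bf 4}, 744--771 (1976).

\item Kuelbs, J., Zinn, J.: Some results on LIL behavior. Ann. Probab. {\bf 11}, 506--557 (1983).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017).

\item Martikainen, A. I., Petrov, V. V.: On a theorem of Feller. Theory Probab. Appl. {\bf 25}, 191--193 (1980).

\item Maurey, B., Pisier, G.: S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. {\bf 58}, 45--90 (1976).

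\item Pruitt, W. E.: General one-sided laws of the iterated logarithm. Ann. Probab. {\bf 9}, 1--48 (1981).

\item Rogozin, B. A.: On the existence of exact upper sequences. Theory Probab. Appl. {\bf 13}, 667--672 (1968).

\item Strassen, V.: An invariance principle for the law of the iterated logarithm. Z. Wahrsch. Verw. Gebiete {\bf 3}, 211--226 (1964).

\item Weber, M.: The law of the iterated logarithm on subsequences---characterizations. Nagoya Math. J. {\bf 118}, 65--97 (1990).

\end{enumerate}

\end{document}
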